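# Torque bounds for funnel control of heterogeneous drill strings: a square Dini criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least torque $U(\lambda)$ that keeps the bit velocity of a drill string asymptotically within distance $\lambda$ of a bounded Lipschitz reference. Let $\varepsilon>0$ be nondecreasing, with $\varepsilon(\lambda)\lambda^{-\kappa}$ nonincreasing for some $\kappa<1$. If $\int_0^1\varepsilon(\lambda)^2\,d\lambda/\lambda<\infty$, we construct one continuous density, arbitrarily close to a constant, such that every bounded monotone friction law admits a reference with $\log U(\lambda)\ge c_*\varepsilon(\lambda)/\lambda$ for all small $\lambda$. Conversely, every frictionless string with measurable coefficients bounded above and below satisfies $\int_0^1(\lambda\log^+U(\lambda))^2\,d\lambda/\lambda<\infty$. In particular, a frictionless string can have $\log U(\lambda)\asymp\lambda^{-1}|\log\lambda|^{-p}$ if and only if $p>1/2$. The lower bound applies to all controllers and persists for the delay-corrected error of Berger, Govindaraj, Mitra and Reis. We also show that their delay compensation fails, for suitable sinusoidal references, under certain arbitrarily small changes of the impedance or of the assumed traveling time.

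**Keywords:** funnel control, drill string, wave equation, rough coefficients, cost of tracking

## 1 Introduction

The torque that steers a drill bit is applied at the surface and has to pass through the whole string. Every variation of the material reflects part of it. A narrow tolerance for the bit velocity forces the controller to use high frequencies, at which these reflections can accumulate.

We consider the model of Berger, Govindaraj, Mitra and Reis [1],
$$
\begin{aligned}
\rho\,\phi_{tt}&\in(G\phi_\xi)_\xi-F_d(\xi,\phi_t),\qquad 0<\xi<\ell,\\
J\dot y(t)&\in-\Gamma(G\phi_\xi)(\ell,t)-F_e(y(t)),\\
u(t)&=(G\phi_\xi)(0,t),\quad y(t)=\phi_t(\ell,t),\quad z(t)=\phi_t(0,t).
\end{aligned}\tag{1.1}
$$
Here $u$ is the torque, $y$ and $z$ are the velocities of the bit and of the top, and $F_d,F_e$ are monotone friction laws. In [1], the model is shown to be well-posed for measurable $\rho,G$ that are bounded above and below. For constant $\rho,G$, a funnel controller is designed there, building on [2,3]. With $c^2=G/\rho$ and $v=u-\frac Gcz$, it keeps the corrected error
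$$
e_{\rm c}(t)=y(t)-y_{\rm ref}(t)+I(t+\hat\omega),\qquad
\dot I(t)=-\alpha I(t)-\beta\big(v(t)-v(t-2\hat\omega)\big),\tag{1.2}
$$
in a prescribed funnel $|e_{\rm c}|<\psi$, provided that $\hat\omega$ equals the traveling time $\omega=\ell/c$. The reference $y_{\rm ref}$ need only be bounded and Lipschitz, and the proof of [1, Thm. 4.4] bounds $v$ independently of $\inf\psi$. Variable coefficients and a mismatch $\hat\omega\ne\omega$ are left open.

For the linear wave equation, exact tracking at the far end is possible if the coefficients have bounded variation [4]. Castro and Zuazua [5] showed that Hölder continuous densities can concentrate waves and destroy observability, and Fanelli and Zuazua [6] analyzed the loss of derivatives near the Lipschitz class. These examples rest on the resonance mechanism of Colombini, De Giorgi and Spagnolo [7]; see [8] for later developments. Sauter and Torres [9] obtain Helmholtz stability constants that are exponential in the frequency, with a coefficient chosen after the frequency. Upper bounds for the cost of approximate tracking are given in [10] for the heat equation. We know of no earlier result that determines which growth rates a single fixed string can force for all small tolerances.

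Our first aim is to answer this question. In the examples of [5–7], each resonant frequency $\sigma_n$ has a subinterval of its own. A subinterval of length $l_n$ amplifies a wave by at most $\exp(Cl_n\sigma_n)$, so this method is restricted to summable rates $l_n$. We make all frequencies resonate on the whole string and reach every regular square summable sequence of rates. We also show that square summability is necessary. Our second aim is to test the compensation (1.2) itself against the two perturbations left open in [1].

### 1.1 Control objective

For a given string and $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0})$, define the *torque demand*
$$
U(\lambda):=\inf\Big\{\limsup_{t\to\infty}|u(t)|\ \Big|\ (\phi,u)\text{ solves (1.1)},\ \limsup_{t\to\infty}|y(t)-y_{\rm ref}(t)|\le\lambda\Big\}.
$$
The infimum runs over all inputs and all initial states. Hence any controller that achieves a funnel such as $\psi(t)=ae^{-bt}+\lambda$ needs at least this torque, whatever it knows about the string, the state or the future reference.

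For fixed $\hat\omega>0$, define $\widehat U(\lambda)$ in the same way with $e_{\rm c}$ in place of $y-y_{\rm ref}$. Here we allow all $\alpha,\beta>0$ and all bounded measurable $v$ in (1.2). Since $I=0$ is allowed, $\widehat U\le U$.

A *gauge* is a nondecreasing function $\varepsilon:(0,1]\to(0,\infty)$ such that $\varepsilon(\lambda)\lambda^{-\kappa}$ is nonincreasing for some $\kappa\in(0,1)$. We prove that $\varepsilon(\lambda)/\lambda$ is the order of $\log U(\lambda)$ for some frictionless string and some reference exactly when the *square Dini condition*
$$
\int_0^1\varepsilon(\lambda)^2\,\frac{d\lambda}{\lambda}<\infty\tag{1.3}
$$
holds. The lower bounds cover all bounded monotone friction laws, including Coulomb friction. The upper bounds are proved without friction and use open-loop inputs.

### 1.2 Notation

We set $m:=J/\Gamma$ and $\log^+:=\max\{\log,0\}$. The letter $C$ denotes constants that may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\mathcal F$ for the Fourier transform in time. Upper limits of measurable functions are essential upper limits.

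### 1.3 Organization of the article

Section 2 relates the frequency content of the torque to that of the bit velocity. Section 3 treats the time-harmonic equation and contains the main construction. The bounds for the torque demand follow in Section 4, and the counterexamples for (1.2) in Section 5. Section 6 concludes.

## 2 Weak solutions and Abel means

**Assumption 2.1.**

(a) $J,\Gamma>0$, and $\rho,G$ are measurable and bounded above and below by positive constants.

(b) $F_d,F_e$ satisfy [1, Assumption 3.1]; in particular, they are maximal monotone in the velocity. Moreover, the suprema $\|F_d\|,\|F_e\|$ of the moduli of their values are finite.

This assumption is in force throughout. It implies that $F_e$ is single-valued and continuous at all but countably many points, which we call *continuity points*. Put
$$
\langle w,\tilde w\rangle:=\int_0^\ell\rho w\tilde w\,d\xi+m\,w(\ell)\tilde w(\ell).
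$$

**Definition 2.2.** Let $u\in L^\infty_{\rm loc}(\mathbb R_{\ge0})$. A function $\phi\in C(\mathbb R_{\ge0},W^{1,2})\cap C^1(\mathbb R_{\ge0},L^2)$ with $\phi(\ell,\cdot)\in C^1$ is a *solution* of (1.1) if there are measurable selections $f_d\in F_d(\xi,\phi_t)$ and $f_e\in F_e(y)$ such that
$$
\frac{d^2}{dt^2}\langle\phi,w\rangle+\int_0^\ell G\phi_\xi w'\,d\xi=-u\,w(0)-f[w],\qquad
f[w]:=\int_0^\ell f_dw\,d\xi+\frac{f_e}{\Gamma}w(\ell),\tag{2.1}
$$
holds in the sense of distributions for all $w\in W^{1,2}(0,\ell)$.

The strong solutions of [1] satisfy (2.1) by integration by parts. For the generalized solutions, one passes to the limit in the implicit Euler scheme. The discrete friction terms are bounded, and their weak limits are selections because maximal monotone graphs are strongly-weakly closed.

The map $w\mapsto(w,w(\ell))$ embeds $W^{1,2}$ densely and compactly into $L^2\times\mathbb R$. Hence the form $\int Gw'\tilde w'$ has a $\langle\cdot,\cdot\rangle$-orthonormal eigenbasis $(e_j)_{j\ge0}$ with eigenvalues $\nu_j^2$. Each $e_j$ solves a second order equation with $(Ge_j')(0)=0$. Therefore $e_j(0)\ne0$ and $0=\nu_0<\nu_1<\cdots$. Bessel's inequality gives
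$$
\sum_{j\ge1}\nu_j^{-2}|\Lambda(e_j)|^2\le C\|\Lambda\|^2\qquad\text{for all }\Lambda\in(W^{1,2})^*.\tag{2.2}
$$
For a solution, set $\phi_j=\langle\phi,e_j\rangle$ and $x_j=\dot\phi_j+i\nu_j\phi_j$. Then
$$
\dot x_j=i\nu_jx_j-u\,e_j(0)-f[e_j],\qquad
\|x\|_{\ell^2}^2=\int_0^\ell(\rho\phi_t^2+G\phi_\xi^2)\,d\xi+my^2.\tag{2.3}
$$

Fix $\sigma>0$. The *Abel means* of a bounded function $g$ are
$$
M_hg:=h\int_0^\infty e^{-(h+i\sigma)t}g(t)\,dt,\qquad h>0.
$$
As $h\downarrow0$, we have $\limsup|M_hg|\le\limsup_{t\to\infty}|g(t)|$, $M_h1\to0$ and $M_h\sin(\sigma\,\cdot)\to1/(2i)$. Up to $o(1)$, replacing $g$ by $g(\cdot+a)$ multiplies $M_hg$ by $e^{i\sigma a}$, and differentiating a Lipschitz $g$ multiplies it by $i\sigma$. If $v$ in (1.2) is bounded, then so are $I$ and $\dot I$, and these rules give
$$
M_h\big(I(\cdot+\hat\omega)\big)=-\frac{2i\beta\sin(\sigma\hat\omega)}{\alpha+i\sigma}\,M_hv+o(1).\tag{2.4}
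$$

**Lemma 2.3.** *Let $\gamma\ge0$. For $s\in\mathbb C\setminus\{0\}$, define $W=W(\cdot,s)$ and $A(s)$ by*
$$
(GW')'=s^2\rho W,\quad W(0)=1,\quad(GW')(0)=\gamma s,\qquad A(s):=\frac{(GW')(\ell)}{s}+msW(\ell).
$$
*Consider a solution with bounded $u$ and $y$. If $\gamma>0$, assume also that $\phi(0,\cdot)$ is Lipschitz with derivative $z$. Then*
$$
M_h(u-\gamma z)+A(i\sigma)M_hy+M_hf[W(\cdot,i\sigma)]\to0\qquad\text{as }h\downarrow0.
$$

*Proof. Step 1 (Polynomial growth).* By (2.2) and (2.3),
$$
|x_0(t)|+\|(x_j(t)/\nu_j)_{j\ge1}\|_{\ell^2}=O(1+t).
$$
We have $\dot\phi_j=\operatorname{Re}x_j$, and $\phi_j=\operatorname{Im}x_j/\nu_j$ for $j\ge1$. Hence $\langle\phi,w\rangle$ and its time derivative are $O(1+t^2)$ for each $w\in W^{1,2}$. By hypothesis, $\phi(\ell,t)$ and $\gamma\phi(0,t)$ are $O(1+t)$.

*Step 2 (Green's identity).* Let $s=h+i\sigma$ and $K(t)=\langle\phi(\cdot,t),W\rangle$. Taking $w=W$ in (2.1) and integrating by parts gives
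$$
\ddot K-s^2K+sA(s)\phi(\ell,\cdot)-\gamma s\,\phi(0,\cdot)=-u-f[W].
$$
Thus $E:=\dot K+sK-A(s)\phi(\ell,\cdot)+\gamma\phi(0,\cdot)$ satisfies
$$
\dot E-sE=-\big(u-\gamma z+A(s)y+f[W]\big).
$$
By Step 1, $e^{-st}E(t)\to0$ as $t\to\infty$. Therefore $M_h(u-\gamma z+A(s)y+f[W])=hE(0)$. The claim follows because $W$, $A$ and $E(0)$ are continuous in $s$, and $y,f_d,f_e$ are bounded. ∎

## 3 The related time-harmonic equation

The equation $(Gw')'+\sigma^2\rho w=0$ corresponds to the system
$$
\mathbf w'=\sigma\mathbf C\mathbf w,\qquad
\mathbf w=\begin{pmatrix}w\\q\end{pmatrix},\qquad
\mathbf C=\begin{pmatrix}0&1/G\\-\rho&0\end{pmatrix}.\tag{3.1}
$$
Let $e^{L(\Omega)}$ be the supremum of the norms of its transfer matrices between any two points of $[0,\ell]$, over all real $|\sigma|\le\Omega$.

### 3.1 Growth of the transfer matrix

The following lemma refines the mollified energy of [7] by a corrector that takes the oscillation of the remainder into account. Related refinements for Zygmund coefficients appear in [6,11].

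**Lemma 3.1.** *Suppose that $\mathbf C=\mathbf C_0+\mathbf P'$, where $\mathbf P$ and $\mathbf C_0=\left(\begin{smallmatrix}0&a\\-b&0\end{smallmatrix}\right)$ are Lipschitz. Let $a,b,\rho,1/G$ take values in $[1/K,K]$. If $\Omega\|\mathbf P\|_\infty\le1/2$, then*
$$
L(\Omega)\le C_K\big(1+\|\mathbf C_0'\|_1+\Omega^2\|\mathbf P\|_1\big).
$$

*Proof.* Write $\mathbf w=(\mathrm{Id}+\sigma\mathbf P)\tilde{\mathbf w}$. Then
$$
\tilde{\mathbf w}'=(\mathrm{Id}+\sigma\mathbf P)^{-1}(\sigma\mathbf C_0+\sigma^2\mathbf C\mathbf P)\tilde{\mathbf w}
=\sigma\mathbf C_0\tilde{\mathbf w}+O(\Omega^2|\mathbf P||\tilde{\mathbf w}|).
$$
The energy $H=b\tilde w_1^2+a\tilde w_2^2$ is comparable to $|\mathbf w|^2$, and the term $\sigma\mathbf C_0\tilde{\mathbf w}$ cancels in $H'$. Hence $|H'|\le C_K(|\mathbf C_0'|+\Omega^2|\mathbf P|)H$, and Gronwall's inequality applies. ∎

**Proposition 3.2.** *For every string, $\int_1^\infty L(\Omega)^2\,\Omega^{-3}\,d\Omega<\infty$.*

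*Proof.* Choose $K$ with $\rho,1/G\in[1/K,K]$, and extend $\mathbf C$ to an even $2\ell$-periodic function. For $\delta>0$, set
$$
T_\delta(\xi)=\delta^{-1}(1-|\xi|/\delta)_+,\qquad Z_\delta(\xi)=\tfrac12\operatorname{sgn}(\xi)(1-|\xi|/\delta)_+^2.
$$
Since $T_\delta+Z_\delta'$ is the Dirac mass, $\mathbf C=\mathbf C*T_\delta+(\mathbf C*Z_\delta)'$. Moreover, $\|\mathbf C*Z_\delta\|_\infty\le K\delta/3$. For $\delta=1/(K\Omega)$, Lemma 3.1 yields
$$
L(\Omega)\le C+C\Omega B(\delta),\qquad B(\delta):=\|\mathbf C*(\delta T_\delta')\|_2+\|\mathbf C*(\delta^{-1}Z_\delta)\|_2,\tag{3.2}
$$
with norms taken over one period.

Both kernels in $B$ are $L^1$-preserving dilates of fixed odd, compactly supported functions of bounded variation. Their Fourier transforms at $k$ are therefore $O(\min\{\delta|k|,(\delta|k|)^{-1}\})$. Parseval's identity gives $\int_0^\infty B(\delta)^2\,d\delta/\delta\le C\|\mathbf C\|_2^2$. Together with (3.2), this proves the claim. ∎

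### 3.2 A density that resonates at all scales

We next show that Proposition 3.2 is optimal. A plain lacunary series cannot do this, since by Sidon's theorem it is bounded only if its amplitudes are summable. Our model is instead Banach's theorem that every square summable sequence occurs as the lacunary Fourier coefficients of a continuous function; see [12] for both results. We reduce each new oscillation wherever an auxiliary sum approaches $\pm1$, as for a bounded martingale. We then have to show that each resonance survives the presence of all the others.

**Proposition 3.3.** *Let $\varepsilon$ be a gauge satisfying (1.3), and let $\eta>0$. There exist $D\in C([0,1])$ with $|D-1|\le\eta$, an integer $N\ge100$, a constant $c_1>0$ and numbers $k_n\in[3N^n,4N^n]$ with the following properties.*

(a) *For all large $n$ and all real $k$ with $|k-k_n|\le2^n$, the solution of $w''+k^2Dw=0$, $w(0)=1$, $w'(0)=0$ satisfies*
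$$
\log|w(1)|\ge c_1N^n\varepsilon(N^{-n}),\qquad|w'(1)|\le k|w(1)|,\qquad\|w\|_1\le2^{-n}|w(1)|.
$$

(b) *For each $n$, there are Lipschitz functions $D_n,P_n$ with $D=D_n+P_n'$, $|D_n-1|\le\eta$ and*
$$
|D_n'|+N^{2n}|P_n|\le CN^n\varepsilon(N^{-n}).
$$

*Proof.* In this proof, $C$ and the constants in $O(\cdot)$ are absolute. We may assume that $\eta\le1/100$ and that $\eta$ is below an absolute constant fixed in Step 4.

*Step 1 (Construction).* Choose $N$ with $N^{\kappa-1}\le\eta$; then $N\ge1/\eta$. By (1.3), the sequence $\varepsilon(N^{-n})$ is square summable. Choose a decreasing positive null sequence $\tau_n\le\eta/2$ such that $\varepsilon(N^{-n})/\tau_n$ is still square summable. A small multiple of $(\sum_{j\ge n}\varepsilon(N^{-j})^2)^{1/4}$ will do. Set
$$
a_n:=c_0\,\varepsilon(N^{-n}),\qquad\delta_n:=a_n/\tau_n,
$$
with $c_0>0$ so small that $\|(\delta_n)\|_{\ell^2}\le\eta$. Since $\varepsilon$ is a gauge,
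$$
N^{-\kappa}a_n\le a_{n+1}\le a_n\le\eta.\tag{3.3}
$$

Start with $S_0=0$ and $D_0=1$. Suppose that $S_{n-1},D_{n-1}$ are Lipschitz on $[0,1]$, with $|S_{n-1}|<1$ and $|D_{n-1}-1|\le\eta$. Put
$$
\chi_n:=1-S_{n-1}^2,\quad b_n:=\sqrt{D_{n-1}},\quad k_n:=\frac{\pi N^n}{\int_0^1b_n},\quad\Theta_n(x):=k_n\int_0^xb_n.
$$
The points where $\Theta_n\in\pi\mathbb Z$ divide $[0,1]$ into $N^n$ *cells* of length at most $2N^{-n}$. Let $\bar\chi_n$ be the step function that equals the minimum of $\chi_n$ on each cell. Define
$$
p_n:=\frac{\bar\chi_n\sin^2\Theta_n}{k_n},\qquad g_n:=p_n'=\bar\chi_nb_n\sin2\Theta_n,
$$
$$
S_n:=S_{n-1}+\delta_ng_n,\qquad D_n:=D_{n-1}+a_ng_n.
$$
Both $p_n$ and $g_n$ vanish at all cell endpoints. Hence $p_n\in C^1$ and $g_n$ is Lipschitz.

From $|g_n|\le2\chi_n$ we obtain $|S_n^2-S_{n-1}^2|\le6\eta\chi_n$. Therefore
$$
\tfrac12\chi_n\le\chi_{n+1}\le2\chi_n,\tag{3.4}
$$
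and in particular $|S_n|<1$. Summation by parts gives, for $0\le j<n$,
$$
|D_n-D_j|=\Big|\sum_{l=j+1}^n\tau_l(S_l-S_{l-1})\Big|\le2\tau_{j+1}\le\eta.
$$
So the recursion continues, and $D_n$ converges uniformly to a continuous $D$ with $|D-1|\le\eta$.

*Step 2 (The amplitudes do not die out).* We claim that $|g_n'|\le8N^n\chi_n$. If this holds for all smaller indices, then $|b_n'|\le|D_{n-1}'|\le8\eta\sum_{j<n}N^j\le N^n$. Hence $|g_n'|\le\chi_n(|b_n'|+2k_nb_n^2)\le8N^n\chi_n$, as claimed. With (3.4) it follows that
$$
|S_{n-1}'|\le d_nN^n\chi_n,\qquad d_n:=8\sum_{j<n}(2/N)^{n-j}\delta_j.
$$
Young's inequality gives $\|(d_n)\|_{\ell^2}\le16\eta/(N-2)\le\eta$. Thus $\log\chi_n$ varies by at most $4\eta$ on a cell, and $\bar\chi_n\ge\chi_n/2$. Moreover,
$$
\int_0^1(S_n^2-S_{n-1}^2)=-2\delta_n\int_0^1S_{n-1}'p_n+\delta_n^2\int_0^1g_n^2\le\delta_nd_n+4\delta_n^2.
$$
Summing over $n$ gives $\int S_n^2\le5\eta^2\le1/2$.

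The local amplitude $\mu_n:=a_n\bar\chi_n$ therefore satisfies
$$
\mu_n\le\eta,\qquad\int_0^1\mu_n\ge\frac{a_n}4,\qquad N^n\min\mu_n\ge4^n\ \text{ for large }n.\tag{3.5}
$$
For the last bound, (3.3) and (3.4) give $N^n\mu_n\ge a_1(N^{1-\kappa}/2)^n\ge a_150^n$.

*Step 3 (The other scales are pointwise small).* Let $P_n:=\sum_{j>n}a_jp_j$. Then $P_n'=D-D_n$ and $P_n(0)=P_n(1)=0$. By (3.3) and (3.4),
$$
|D_{n-1}'|\le8a_nN^n\chi_n\sum_{l\ge1}(2N^{\kappa-1})^l,\qquad
0\le P_n\le a_nN^{-n}\chi_n\sum_{l\ge1}(2/N)^l.
$$
Hence
$$
|D_{n-1}'|+N^{2n}P_n\le C\eta N^n\mu_n\qquad\text{almost everywhere.}\tag{3.6}
$$
Together with $|g_n'|\le8N^n$, this proves (b).

*Step 4 (Phase locking).* Fix a large $n$ and drop the index from $b_n,\Theta_n,\mu_n,P_n$. By (3.5), $|k-k_n|\le\eta N^n\mu$. Define
$$
\zeta:=b^{1/2}w-ib^{-1/2}\big(w'/k+kPw\big).
$$
This function never vanishes. Since $D=b^2+\mu b\sin2\Theta+P'$, differentiation gives
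$$
\zeta'=ikb\,\zeta+i\Big(k\mu\sin2\Theta+\frac{k^3P^2}{b}\Big)\operatorname{Re}\zeta+\Big(\frac{b'}{2b}-k^2P\Big)\bar\zeta.
$$
As $b(0)=b(1)=1$, we have $\zeta(0)=1$ and $\zeta(1)=w(1)-iw'(1)/k$.

Write $\zeta=Re^{i(\Theta+\theta)}$ with $R>0$ and $\theta$ continuous, $\theta(0)=0$. Divide the equation for $\zeta$ by $\zeta\Theta'=\zeta k_nb$, and use (3.6) and $b=1+O(\eta)$. This yields
$$
\frac{d}{d\Theta}(\log R+i\theta)=\frac{i\mu}2\sin2\Theta\,\big(1+e^{-2i(\Theta+\theta)}\big)+O(\eta\mu).
$$
On a cell $Q$, the function $\mu$ is a constant $\mu_Q\le\eta$, so $\theta$ and $\log R$ vary by $O(\eta)$. Let $\theta_Q$ be the value of $\theta$ at the left endpoint. Since $\int_0^\pi\sin2\Theta\,e^{-2i\Theta}d\Theta=-i\pi/2$, the increment of $\log R+i\theta$ across $Q$ is
$$
\mu_Q\Big(\frac\pi4e^{-2i\theta_Q}+O(\eta)\Big).\tag{3.7}
$$
We take $\eta$ so small that this $O(\eta)$ term has modulus at most $1/8$.

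We claim that $|\theta|\le\pi/6$ at all cell endpoints. By (3.7), $\theta$ changes by at most $\mu_Q\le\pi/12$ across $Q$. This settles the induction step if $|\theta_Q|\le\pi/12$. If $\pi/12\le|\theta_Q|\le\pi/6$, then $\frac\pi4|\sin2\theta_Q|\ge\pi/8>1/8$, so $\theta$ moves towards zero. The claim follows. By (3.7), $\log R$ now increases across each cell by at least $(\pi/8-1/8)\mu_Q\ge\mu_Q/4$.

*Step 5 (Conclusion).* Since $\Theta(1)\in\pi\mathbb Z$ and $|\theta(1)|\le\pi/6$, we have $|w(1)|\ge R(1)/2$ and $|w'(1)|\le k|w(1)|$. By (3.5),
$$
\log R(1)\ge\frac14\sum_Q\mu_Q\ge\frac{N^n}8\int_0^1\mu\ge\frac{N^na_n}{32}.
$$
As $N^na_n\to\infty$, the first bound in (a) holds with $c_1=c_0/64$.

Finally, let $\mu_*=\min\mu$. On the $j$th cell from the right, $|w|\le CR(1)e^{-j\mu_*/4}$. Hence
$$
\|w\|_1\le\frac{CR(1)}{N^n\mu_*}\le C4^{-n}|w(1)|,
$$
which completes the proof of (a). ∎

## 4 The torque demand

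We first bound the demand from above. As in flatness-based motion planning [10,13], we smooth the reference and solve the equation from the bit towards the top.

**Theorem 4.1.** *Let $F_d=0$, $F_e=0$ and $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0})$. There are constants $C,C_1\ge1$ such that*
$$
U(\lambda)\le C\lambda^{-3/2}e^{2L(C_1/\lambda)},\qquad0<\lambda\le1.\tag{4.1}
$$
*The same bound holds if the initial state is prescribed arbitrarily in the energy space. Consequently,*
$$
\int_0^1\big(\lambda\log^+U(\lambda)\big)^2\,\frac{d\lambda}\lambda<\infty.\tag{4.2}
$$

*Proof. Step 1 (A band-limited trajectory).* Extend $y_{\rm ref}$ to $t<0$ by the constant $y_{\rm ref}(0)$. Fix a real even $\Psi\in C_0^\infty(-1,1)$ with $\Psi(0)=1$, and put $\Psi_\Omega=\Psi(\cdot/\Omega)$. The function $y^*:=(\mathcal F^{-1}\Psi_\Omega)*y_{\rm ref}$ satisfies $\|y^*-y_{\rm ref}\|_\infty\le C/\Omega$. Choose $C_1$ so that this is at most $\lambda/2$ for $\Omega=C_1/\lambda$.

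Let $(w,q)(\xi,\sigma)$ solve (3.1) with $w(\ell)=1$ and $q(\ell)=m\sigma$. The velocity $we^{i\sigma t}$ and the torque $-iqe^{i\sigma t}$ satisfy the first order form of (1.1). By superposition,
$$
\phi^*_t(\xi,\cdot)=\mathcal F^{-1}[\Psi_\Omega w(\xi,\cdot)]*y_{\rm ref},\qquad
(G\phi^*_\xi)(\xi,\cdot)=\mathcal F^{-1}[-i\Psi_\Omega q(\xi,\cdot)]*y_{\rm ref}
$$
define a solution with bit velocity $y^*$ and input $u^*=(G\phi^*_\xi)(0,\cdot)$. It is real because $w$ is even and $q$ is odd in $\sigma$. Both fields are smooth in $t$ and bounded in $W^{1,\infty}(0,\ell)$, uniformly in $t$.

For $|\sigma|\le\Omega$ we have $|q|\le C\Omega e^{L(\Omega)}$, and variation of constants gives $|\partial_\sigma q|\le C\Omega e^{2L(\Omega)}$. Since $\|\mathcal F^{-1}g\|_1\le C\|g\|_{W^{1,2}}$, we obtain $\|u^*\|_\infty\le C\Omega^{3/2}e^{2L(\Omega)}$. This proves (4.1), and (4.2) follows from Proposition 3.2.

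*Step 2 (Prescribed initial state).* We work in the coordinates (2.3), with the real inner product. Let $\mathcal R_T$ be the space of states reached from zero at time $T$ by inputs in $C_0^\infty(0,T)$. These spaces increase with $T$. If a state $(a_j)$ is orthogonal to all of them, then
$$
a_0e_0(0)\,t+\operatorname{Re}\sum_{j\ge1}\frac{\bar a_je_j(0)}{i\nu_j}e^{i\nu_jt}
$$
is constant for $t>0$. The series converges absolutely by (2.2), the $\nu_j$ are distinct, and $e_j(0)\ne0$. Hence all $a_j$ vanish, and $\bigcup_T\mathcal R_T$ is dense.

Let $x^0(t)$ be the uncontrolled motion from the given state, and let $x^*(t)$ be the state of $\phi^*$. Both have relatively compact range: the first by (2.3), the second by the bounds in Step 1. So there is $T$ such that every $x^*(t)-x^0(t)$ has distance less than $\sqrt m\,\lambda/2$ from $\mathcal R_T$.

Steer the system to within this distance of $x^*(T)$ at time $T$, and apply $u^*$ afterwards. By (2.3), $\|x-x^*\|_{\ell^2}$ is then constant, so $|y-y^*|\le\lambda/2$ for $t\ge T$. ∎

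We now come to the main result.

**Theorem 4.2.** *Let $\varepsilon$ be a gauge satisfying (1.3), and let $\ell,\rho_0,G_0,\hat\omega>0$ and $\eta\in(0,1)$. There exist a continuous density $\rho$ with $|\rho/\rho_0-1|\le\eta$, a function $r\in W^{1,\infty}(\mathbb R_{\ge0})$ with $\|\dot r\|_\infty\le1$, and $c_*>0$ with the following property. Let $G\equiv G_0$, let $J,\Gamma,F_d,F_e$ satisfy Assumption 2.1, and let $y_{\rm ref}=y_0+Vr$ with $y_0\in\mathbb R$ and $V\ge1$. Then, for all sufficiently small $\lambda$:*

(i) *If $y_0$ is a continuity point of $F_e$, then $\log U(\lambda)\ge c_*\,\varepsilon(\lambda)/\lambda$.*

(ii) *If $JV\ge8\|F_e\|$, then $\log\widehat U(\lambda)\ge c_*\,\varepsilon(\lambda)/\lambda$.*

(iii) *If $F_d=0$ and $F_e=0$, then $\log U(\lambda)\asymp\log\widehat U(\lambda)\asymp\varepsilon(\lambda)/\lambda$.*

*Proof. Step 1 (String and reference).* Take $D,N,k_n$ from Proposition 3.3. Set $\rho(\xi)=\rho_0D(\xi/\ell)$ and $\omega_0=\ell\sqrt{\rho_0/G_0}$. For all $n\ge n_0$, with $n_0$ large, choose a positive multiple $\sigma_n$ of $\pi/\hat\omega$ with $|\omega_0\sigma_n-k_n|\le2^n$.

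Let $(n_j)_{j\ge1}$ be a sequence of integers $\ge n_0$ in which each such integer occurs infinitely often. Put $t_j=\hat\omega\,j!$ and
$$
r(t):=0\ \text{ on }[0,t_1],\qquad r(t):=\frac{\sin(\sigma_{n_j}t)}{\sigma_{n_j}}\ \text{ on }[t_j,t_{j+1}].
$$
All pieces vanish at their endpoints, so $r$ is bounded and $\|\dot r\|_\infty\le1$. For $h_j:=(t_jt_{j+1})^{-1/2}$, the probability measure $h_je^{-h_jt}dt$ gives $[t_j,t_{j+1}]$ a mass tending to one.

*Step 2 (One frequency).* Fix $n$, put $\sigma=\sigma_n$, and let $\lambda\le1/(4\sigma)$. Consider a solution that is admissible for $U(\lambda)$ in case (i), or for $\widehat U(\lambda)$ in case (ii). Then $y$ is bounded, and we may assume that $u$ is bounded. All limits in $j$ below are taken along the indices with $n_j=n$.

By Step 1, $M_{h_j}y_{\rm ref}\to V/(2i\sigma)$. The correction term does not contribute to the Abel means, because $\sin(\sigma\hat\omega)=0$ in (2.4). Hence
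$$
\liminf_j|M_{h_j}y|\ge\frac V{2\sigma}-\lambda\ge\frac V{4\sigma}.
$$

Apply Lemma 2.3 with $\gamma=0$. Here $W(\xi,i\sigma)=w(\xi/\ell)$, where $w$ is the function of Proposition 3.3(a) for $k=\omega_0\sigma$. In particular, $|A(i\sigma)|\ge(m\sigma-\sqrt{\rho_0G_0})\,|w(1)|$. For large $n$ we obtain
$$
\limsup_{t\to\infty}|u(t)|\ge|w(1)|\Big(\frac{mV}4-\frac{V\sqrt{\rho_0G_0}}{4\sigma_n}-\frac{\ell\|F_d\|}{2^n}-\frac1\Gamma\limsup_j|M_{h_j}f_e|\Big).\tag{4.3}
$$

We claim that $\limsup_j|M_{h_j}f_e|\le JV/8$ once $n$ exceeds a threshold independent of the solution. In case (ii) this is immediate. In case (i), we have $|y-y_0|\le(V+1)/\sigma_n$ on $[t_j,t_{j+1}]$ for large $j$. For large $n$, continuity at $y_0$ gives $|f_e-F_e(y_0)|\le JV/8$ on these intervals. The claim follows since the Abel means of a constant tend to zero.

As $J/\Gamma=m$, inequality (4.3) now yields, for all large $n$,
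$$
\limsup_{t\to\infty}|u(t)|\ge\frac{mV}{16}\exp\big(c_1N^n\varepsilon(N^{-n})\big).\tag{4.4}
$$

*Step 3 (All small tolerances).* Given a small $\lambda$, take the largest $n$ with $4\sigma_n\lambda\le1$. Then $N^{-n}\asymp\lambda$. Since $\varepsilon$ is a gauge,
$$
N^n\varepsilon(N^{-n})\asymp\varepsilon(\lambda)/\lambda\ge\varepsilon(1)\lambda^{\kappa-1},
$$
with constants depending only on $N$ and $\omega_0$. Thus (4.4) implies (i) and (ii).

For (iii), rescale the decomposition in Proposition 3.3(b) to $[0,\ell]$. Since $N^n\|P_n\|_\infty\to0$, Lemma 3.1 applies with $\Omega=N^n$ for large $n$ and gives $L(N^n)\le CN^n\varepsilon(N^{-n})$. By (4.1) and the monotonicity of $L$, we get $\log U(\lambda)\le C\varepsilon(\lambda)/\lambda$. Together with (ii) and $\widehat U\le U$, this proves (iii). ∎

**Corollary 4.3.** *For a gauge $\varepsilon$, the following are equivalent.*

(a) *The square Dini condition (1.3) holds.*

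(b) *Some frictionless string and some bounded Lipschitz reference satisfy $\log U(\lambda)\asymp\varepsilon(\lambda)/\lambda$ as $\lambda\to0$.*

(c) *There are $\rho,G$ such that, for all friction laws as in Assumption 2.1, some bounded Lipschitz reference satisfies $\liminf_{\lambda\to0}\lambda\log U(\lambda)/\varepsilon(\lambda)>0$.*

*In particular, the order $\log U(\lambda)\asymp\lambda^{-1}|\log\lambda|^{-p}$ occurs for a frictionless string if and only if $p>1/2$.*

*Proof.* By Theorem 4.2, (a) implies (b) and (c). By (4.2), each of (b) and (c) implies (a). For $p>1/2$, the function $(2p+|\log\lambda|)^{-p}$ is a gauge with $\kappa=1/2$ that satisfies (1.3). The values $p\le1/2$ are excluded by (4.2). ∎

**Remark 4.4.** For a uniform frictionless string, $U$ stays bounded as $\lambda\to0$. Indeed, d'Alembert's formula gives
$$
u(t)=-\tfrac{G}{2c}\big(y(t+\omega)-y(t-\omega)\big)-\tfrac m2\big(\dot y(t+\omega)+\dot y(t-\omega)\big).
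$$
If $\rho,G$ are Hölder continuous with exponent $\kappa\in(0,1)$, then $B(\delta)=O(\delta^\kappa)$ in (3.2). Without friction this gives $\log^+U(\lambda)=O(\lambda^{\kappa-1})$. This order is attained. For $\varepsilon(\lambda)=\lambda^\kappa$, our construction has $|a_ng_n|\le CN^{-n\kappa}$ and $|a_ng_n'|\le CN^{n(1-\kappa)}$, so its density is $\kappa$-Hölder continuous.

## 5 Counterexamples for the delay compensation

We now fix the parameters as in [1, Thm. 4.4]. For nominal constants $\rho_0,G_0$, let
$$
c=\sqrt{G_0/\rho_0},\quad\omega=\ell/c,\quad\gamma=G_0/c,\quad\alpha=\gamma/m,\quad\beta=1/m,\quad v=u-\gamma z,
$$
and let $v$ have a bounded history on $[-2\hat\omega,0]$. As in that theorem, $e_{\rm c}$ is formed from the true bit velocity. In the examples below, the correction term cancels the response of the bit at one frequency.

**Theorem 5.1.** *Let $j,j'\ge1$ be integers and $\sigma=(4j+1)\pi/(2\omega)$. Consider either of the following cases.*

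(a) *$(\rho,G)\equiv(\rho_0,G_0)$ and $\hat\omega=\frac{12j'+1}{12j+3}\,\omega$.*

(b) *$\hat\omega=\omega$, and $(\rho,G)$ equals $2^{1/j}(\rho_0,G_0)$ on $j$ suitable subintervals of $(0,\ell)$ and $(\rho_0,G_0)$ elsewhere.*

*Then there is $C>0$ such that, for $y_{\rm ref}(t)=a\sin\sigma t$ with any $a>0$, every solution with bounded $u,y,z$ satisfies*
$$
\limsup_{t\to\infty}|e_{\rm c}(t)|\ge\frac a2-C\big(\|F_d\|+\|F_e\|\big).
$$

*Proof. Step 1 (Reduction).* Lemma 2.3 and (2.4) give
$$
M_he_{\rm c}=\big(1+\Lambda A(i\sigma)\big)M_hy+\Lambda\,M_hf[W(\cdot,i\sigma)]-\frac a{2i}+o(1),\qquad
\Lambda:=\frac{2i\sin(\sigma\hat\omega)}{\gamma+im\sigma}.
$$
It suffices to show that $\Lambda A(i\sigma)=-1$.

*Step 2 (Mismatch).* For the uniform string, $W=e^{s\xi/c}$. Hence $A(i\sigma)=(\gamma+im\sigma)e^{i\sigma\omega}=i(\gamma+im\sigma)$. In case (a) we have $\sin(\sigma\hat\omega)=1/2$, so $\Lambda A(i\sigma)=-1$.

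*Step 3 (Variable impedance).* In case (b) we have $\sin(\sigma\hat\omega)=1$, so we must halve $A(i\sigma)$. Let $\Phi$ solve
$$
(G\Phi')'=-\sigma^2\rho\Phi,\qquad\Phi(\ell)=1,\qquad(G\Phi')(\ell)=m\sigma^2.
$$
The Wronskian of $W$ and $\Phi$ is constant, so $A(i\sigma)=\gamma\Phi(0)-(G\Phi')(0)/(i\sigma)$.

For the uniform string, $\Phi$ is a real sinusoid $\Phi_0$ with quarter wavelength $d=\ell/(4j+1)$. It has at least $j$ zeros $\xi_1,\dots,\xi_j$ in $(d,\ell)$. We choose the disjoint subintervals $[\xi_l-d,\xi_l]$.

The wave speed is $c$ everywhere, $\Phi_0(\xi_l)=0$ and $\Phi_0'(\xi_l-d)=0$. Hence $\Phi$ is a piecewise constant multiple of $\Phi_0$. Going from right to left, continuity of $G\Phi'$ multiplies the factor by $2^{-1/j}$ at each $\xi_l$. Continuity of $\Phi$ leaves it unchanged at $\xi_l-d$. Thus $\Phi=\Phi_0/2$ near $\xi=0$, and $A(i\sigma)$ is halved. ∎

**Remark 5.2.** The values $\hat\omega$ in (a) are dense in $(0,\infty)$. In (b), the traveling time is exact and the coefficients tend uniformly to the nominal ones as $j\to\infty$. In both cases, for any bounded funnel and large $a$, no input keeps $e_{\rm c}$ in the funnel with all signals bounded. So the guarantee of [1] for all bounded Lipschitz references survives neither perturbation. The frequency $\sigma$ grows as the perturbation shrinks, so robustness for a fixed reference is not excluded.

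## 6 Conclusion

For the measurable coefficients covered by the well-posedness theory of [1], no controller can have a torque bound independent of the funnel width. The lower bounds $\exp(c_*\varepsilon(\lambda)/\lambda)$ that one string can force for all bounded friction laws are exactly those whose gauge is square Dini. Continuous densities arbitrarily close to a constant already attain them, and the correction term (1.2) does not remove the obstruction.

We have not shown that the upper bound (4.2) persists under nonlinear friction, nor that a causal output feedback attains it. Both questions remain open.
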